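\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Reg}{\operatorname{Reg}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\title{Learning While Parking a Group of Cars:\\ The Price of Staying Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $m$ cars wants to minimize the total distance of its parking lots to a target. Free lots form a homogeneous Poisson process. We ask what it costs the group to park in at most $r$ blocks of consecutive free lots. If the intensity is known, the restriction costs $O(m)$, even for $r=1$. For an unknown intensity we find the exact asymptotics of the Bayes regret as $m\to\infty$, assuming a regular prior and an initial distance to the target proportional to $m$. With $f(\lambda_c)$ the prior density at one critical intensity, the regret is asymptotic to $f(\lambda_c)\,m\log m$ multiplied by $\frac13\log m$ for one block, by $\frac23\log\log m$ for two blocks, by $\frac13\log\log m$ for every fixed $r\ge3$, and by an explicit constant $0.3985\ldots$ if there is no restriction. Without a prior, the best competitive ratio is $1+\Theta(m^{-2/3})$. Finally, we show that in the Bayesian problem with one block the One-Step-Look-Ahead rule misses the optimal costs by a constant factor.
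\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{r@{ : }p{10cm}}
{\itshape 2020 MSC} & Primary: 60G40, 62L15; secondary: 62C10, 93E35.\\
{\itshape Keywords} & multiple stopping, parking problem, Bayes regret, iterated logarithm.
\end{tabular}
\end{center}

\section*{Introduction}

In the parking problem a driver passes the free lots of a one-way street one after the other and has to pick one close to a target. Ankirchner, Bernburg and Thiel \cite{ABT} treat the case where the free lots form a Poisson process with an unknown, gamma distributed intensity. Their framework also covers groups: in \cite[Example 2]{ABT} two cars choose one stopping time and then occupy two consecutive free lots.

A group that parks in this way, as a \emph{convoy}, makes no use of what it learns after the first car has parked. It could instead park some cars, skip some lots if these turn out to be plentiful, and continue later. How much does a large group lose by staying together? And how often does it have to split in order to recover the loss?

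We answer both questions for $m$ cars that start at a distance proportional to $m$ from the target, under a fixed prior satisfying mild regularity conditions. The total costs are then of order $m^2$. If the intensity is known, a convoy comes within $O(m)$ of a prophet who sees the whole street. If it is unknown, there are exactly four asymptotic regimes. The regret of a convoy is of order $m\log^2m$. One split reduces it to the order $m\log m\log\log m$. A second split halves the regret, and no fixed number of further splits changes its leading term. A group that may split freely has a regret of order $m\log m$. We determine the leading constant in all four cases. The constants involve the prior only through its density at one point, and they are approached by explicit policies that do not use the prior.

The proof does not use an HJB equation. We write the regret, up to $O(m)$, as a sum of penalties for single wrong decisions. We then construct policies from confidence bounds for the mean gap between free lots, and verify by testing arguments that they cannot be improved.

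\textbf{Comparison with the literature.}
The parking problem goes back to MacQueen and Miller \cite{MM}; Sakaguchi and Tamaki \cite{ST} treat Poisson arrivals. Bayesian versions are due to Tamaki \cite{Ta} in discrete time and to \cite{ABT} in continuous time. The latter characterizes the optimal rule through an infinite system of ODEs and does not estimate its costs. Regret bounds are known for a single car that parks in many rounds \cite{AT}, and Paindaveine \cite{Pa} finds an exact minimax constant for stopping on the last success with unknown odds. All these problems have one stopping decision per round. We know of no earlier regret analysis for a group.

Each of our rates has a relative in sequential analysis, and we borrow the corresponding methods. A Bayes regret with a squared logarithm was found by Lai \cite{La} for bandits. Our treatment of convoys uses his type of boundary and the change of measure of Lai and Robbins \cite{LR}. The iterated logarithm in sequential tests for the sign of a parameter is due to Farrell \cite{Fa}. Logarithmic regret as a harmonic sum of small mistakes is familiar from multisecretary problems, see Bray \cite{Br}. Garivier, Kaufmann and Lattimore \cite{GKL} show that one irreversible commitment doubles the asymptotic regret in a two-armed Gaussian bandit, and Simchi-Levi and Xu \cite{SX} study how minimax bandit rates improve with a budget of switches. In our problem the decisions do not affect the observations, a single commitment costs an unbounded factor, and the benefit of a fixed budget ends at three blocks.

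\section{Model and main results}\label{sec:model}

The street is $[S,\infty)$ with $S<0$, and the target is $0$. Given $\Lambda=\lambda$, the free lots $S+T_1<S+T_2<\dots$ form a Poisson process with intensity $\lambda$. From now on ``lot'' means free lot. Let $\cG_k=\sigma(T_1,\dots,T_k)$.

A \emph{policy} for $m$ cars is a random set $A\subset\N$ such that $\{k\in A\}\in\cG_k$ for all $k$, and $|A|=m$ a.s.\ under every intensity. Lot $k$ is \emph{taken} if $k\in A$, and \emph{skipped} if $k\notin A$ and $k<\max A$. The costs are
\[
\cost(A)=\sum_{k\in A}|S+T_k|.
\]
A \emph{block} is a maximal set of consecutive integers in $A$. For $r\in\N\cup\{\infty\}$ let $\cA^r_m$ be the set of policies with at most $r$ blocks. The elements of $\cA^1_m$ are the convoys. For a gamma prior, minimizing the expected costs over $\cA^1_2$ is the problem of \cite[Example 2]{ABT}.

We denote by $v_m(\lambda)=\inf_{A\in\cA_m^\infty}\E[\cost(A)\mid\Lambda=\lambda]$ the optimal costs for a known intensity. In this case splitting is of little use.

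\begin{prop}\label{prop:known}
For all $S$, $m$ and $\lambda$ there is a convoy, depending on $\lambda$, whose expected costs exceed the expected total distance of the $m$ lots closest to the target by at most $m/(2\lambda)$.
\end{prop}

For an unknown intensity we define the Bayes regret
\[
\Reg^r_m=\inf_{A\in\cA^r_m}\E[\cost(A)]-\E[v_m(\Lambda)].
\]
We call $\lambda_c=m/(2|S|)$ the \emph{critical intensity}. At this intensity the street before the target has room, on average, for half of the group. We assume that
\begin{enumerate}[label=(A\arabic*)]
\item $|S|$ is proportional to $m$, so that $\lambda_c$ is fixed,\label{A1}
\item $\Lambda$ has a density $f$, not depending on $m$, that is continuous and positive at $\lambda_c$,\label{A2}
\item $\sup_\lambda\lambda^2f(\lambda)<\infty$ and $\E[1/\Lambda]<\infty$.\label{A3}
\end{enumerate}
Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Let $z_*=0.2760\ldots$ be the unique solution of $z=\E(Z-z)^+$, and put
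\[
\kappa=\frac{3-\Phi(z_*)}{6}=0.3985\ldots
\]

\begin{thm}\label{thm:main}
Assume \ref{A1}--\ref{A3} and fix $r\in\N\cup\{\infty\}$. As $m\to\infty$,
\[
\Reg^r_m\sim f(\lambda_c)\,m\log m\cdot
\begin{cases}
\frac13\log m,& r=1,\\[2pt]
\frac23\log\log m,& r=2,\\[2pt]
\frac13\log\log m,& 3\le r<\infty,\\[2pt]
\kappa,& r=\infty.
\end{cases}
\]
\end{thm}

By Proposition~\ref{prop:known}, the same asymptotics hold for the regret against a prophet. Without a prior, the order of the loss is the same for all $r$.

\begin{thm}\label{thm:minimax}
There are absolute constants $C_1,C_2>0$ such that for all sufficiently large $m$, all $S<0$ and all $r\in\N\cup\{\infty\}$,
\[
1+C_1m^{-2/3}\le\inf_{A\in\cA^r_m}\ \sup_{\lambda>0}\frac{\E[\cost(A)\mid\Lambda=\lambda]}{v_m(\lambda)}\le1+C_2m^{-2/3}.
\]
\end{thm}

Section~\ref{sec:costs} provides formulas for the costs. The policies are constructed in Section~\ref{sec:upper}, and Section~\ref{sec:lower} contains the lower bounds and the proofs of both theorems.

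\begin{exa}
Every gamma prior with shape parameter greater than one satisfies \ref{A2} and \ref{A3}, for every $\lambda_c$. These are the priors admitted in \cite{ABT} for distance costs.
\end{exa}

\begin{rem}
The rates have the following heuristic explanation. The first lots should be taken if $\Lambda<\lambda_c$ and skipped if $\Lambda>\lambda_c$. This test matters for about $m^{2/3}$ lots. If the group reacts only to evidence of $d$ standard deviations, then lot $k$ adds about $md^2/k$ to the regret. An irreversible decision requires $d^2$ of order $\log m$. A decision that can be revised a bounded number of times has to withstand the law of the iterated logarithm, so $d^2$ is of order $\log\log m$. Without restrictions $d$ can stay bounded.
\end{rem}

\section{Formulas for the costs}\label{sec:costs}

We measure all lengths in units of $1/\lambda_c$. Then $|S|=L:=m/2$, and the mean gap between lots is $\theta=\lambda_c/\Lambda$. Under \ref{A1}--\ref{A3}, $\theta$ has a finite mean and a bounded density $g$ that is continuous at $1$, with $g(1)=\lambda_cf(\lambda_c)>0$. In the new units we have to prove Theorem~\ref{thm:main} with $g(1)$ in place of $f(\lambda_c)$.

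We write $T_k=\theta\Gamma_k$, where $\Gamma_0=0$ and $(\Gamma_k)$ is a random walk with standard exponential steps, independent of $\theta$. The symbols $P_\theta$ and $\E_\theta$ refer to a fixed value of $\theta$, while $P$ and $\E$ include the prior. Constants $C$ may depend on the prior and on fixed parameters, but not on $m$, $k$ or $\theta$.

Let $\rho=L\max\{\theta,2\theta-1\}$. The \emph{window} $I_\theta=\{t\ge0:|t-L|\le\rho\}$ has length $m\theta$, so it contains $m$ lots on average. Their expected total distance to the target is
\begin{equation}\label{eq:w}
w(\theta)=\frac1\theta\int_{I_\theta}|t-L|\,dt=L^2\theta+L^2\frac{((\theta-1)^+)^2}{\theta}\in[L^2\theta,\,2L^2\theta].
\end{equation}
For a given $A$ we put $R(\theta)=\E_\theta\cost(A)-w(\theta)$ and $\bar R=\int R(\theta)g(\theta)\,d\theta$. We charge a penalty for taking a lot outside the window and for not taking a lot inside it:
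\[
M_k=(|T_k-L|-\rho)^+\one_{\{k\in A\}}+(\rho-|T_k-L|)^+\one_{\{k\notin A\}}.
\]
If $T_k\le L$ and $u\ge0$, then
\begin{equation}\label{eq:early}
M_k\ge Lu-T_k\ \text{ for }\theta=1-u,\ k\in A;\qquad M_k\ge2Lu\ \text{ for }\theta=1+u,\ k\notin A.
\end{equation}

\begin{lemm}\label{lem:penalty}
For every random set $A$ of $m$ lots, adapted or not, $R(\theta)=\E_\theta\sum_kM_k\ge0$.
\end{lemm}
\begin{proof}
We have
\[
\cost(A)=m\rho+\sum_{k\in A}(|T_k-L|-\rho)=m\rho-\sum_{k\ge1}(\rho-|T_k-L|)^++\sum_{k\ge1}M_k.
\]
The first sum on the right has mean $\theta^{-1}\int_{I_\theta}(\rho-|t-L|)\,dt=m\rho-w(\theta)$.
\end{proof}

\begin{lemm}\label{lem:wald}
\begin{enumerate}[label=(\alph*)]
\item For every policy and every $\theta\ge1$,
\[
R(\theta)\le L\theta+2\,\E_\theta\sum_{k\text{ skipped}}\big(L(\theta-1)+T_k\big).
\]
\item For all $\theta>0$, $j\in\N$ and $d\in\mathbb R$,
\[
\sum_{i=0}^{j-1}\E_\theta|\theta\Gamma_i-d|\le\frac{\theta j^2}4+\frac1\theta\Big(d-\frac{\theta j}2\Big)^2+2d^+.
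\]
\end{enumerate}
\end{lemm}
\begin{proof}
We use $|y|=y+2y^-$ and $2\,\E_\theta\sum_{k\ge1}(d-T_k)^+=(d^+)^2/\theta$. The sum in (b) thus is at most $\theta j^2/2-jd+d^2/\theta+2d^+$, which is the claimed bound.

For (a) let $j_k$ be the number of cars not parked on the first $k-1$ lots, and let $T_0=0$. Then $\sum_{k\in A}T_k=\sum_kj_k(T_k-T_{k-1})$. Since $j_k$ is $\cG_{k-1}$-measurable, the mean of this sum is $\theta\E_\theta\sum_kj_k$. The taken lots contribute $m(m+1)/2$ to $\sum_kj_k$, and each skipped lot contributes at most $m$. Hence
\[
\E_\theta\cost(A)\le\theta\frac{m(m+1)}2-mL+\frac{L^2}\theta+\E_\theta\sum_{k\text{ skipped}}\big(\theta m-2(L-T_k)^+\big).
\]
For $\theta\ge1$ the first three terms add up to $w(\theta)+L\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
By Lemma~\ref{lem:penalty}, the $m$ closest lots have expected costs of at least $w(\theta)$. For $\theta\ge1$ the first $m$ lots have expected costs of at most $w(\theta)+L\theta$, by Lemma~\ref{lem:wald}(a). For $\theta<1$ take the first $m$ lots with $T_k>L(1-\theta)$. This is the case $\theta=1$ with all lengths multiplied by $\theta$, so the same bound holds. In the original units, $L\theta$ is $m/(2\lambda)$.
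\end{proof}

In particular, regarding $v_m$ as a function of $\theta$,
\begin{equation}\label{eq:oracle}
w(\theta)\le v_m\le w(\theta)+L\theta,\qquad\text{and so}\qquad\Reg_m^r=\inf_{A\in\cA^r_m}\bar R+O(m).
\end{equation}

\section{Construction of asymptotically optimal policies}\label{sec:upper}

From now on $m$ is large. We estimate $\theta$ by $\hat\theta_k=T_k/k$ and write
\[
\hat\theta_k=\theta(1+\eta_k)=\frac\theta{1+\xi_k},\qquad \eta_k=\frac{\Gamma_k}k-1,\qquad\xi_k=\frac k{\Gamma_k}-1,\qquad\eta_n^*=\sup_{k\ge n}|\eta_k|.
\]
The sample means $\eta_k$ form a reverse martingale. Doob's inequalities, together with the usual moment and Chernoff bounds for $\eta_n$, give for $p\ge2$ and $d\ge0$
\begin{equation}\label{eq:doob}
\|\eta_n^*\|_p\le C_pn^{-1/2},\qquad P(\eta_n^*\ge d)\le2e^{-n(d-\log(1+d))}.
\end{equation}
Since $\xi_k=-\eta_k\,k/\Gamma_k$ and $\sup_{k\ge9}\|k/\Gamma_k\|_8<\infty$, we also have
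\begin{equation}\label{eq:xi}
\|\xi_k\|_4\le Ck^{-1/2},\qquad k\ge9.
\end{equation}

Let $G=\log\log m$, $k_0=\lceil\sqrt G\log m\rceil$ and $K=\lfloor m^{2/3}\rfloor$. We often use that $K^{3/2}$ and $L$ are both of order $m$. For parameters $c>3$ and $\alpha>0$ we define the boundaries
\[
b_k=\sqrt{\frac{c\log(K/k)}k},\qquad a_k(\alpha)=\sqrt{\frac{\alpha G}k},\qquad k_0\le k\le K.
\]
Both tend to zero uniformly in this range of $k$. Summation over this range gives
\begin{equation}\label{eq:sums}
\begin{aligned}
\sum b_k&=O(\sqrt K),&\qquad\sum b_k^2&\sim\tfrac{2c}9\log^2m,\\
\sum a_k(\alpha)&=O(\sqrt{KG}),&\sum a_k(\alpha)^2&\sim\tfrac{2\alpha}3G\log m.
\end{aligned}
\end{equation}

\begin{lemm}\label{lem:cross}
Let $\zeta=\max_{k_0\le k\le K}(\eta_k-b_k)^+$, and let $D_\alpha$ be the event that $|\eta_k|\ge a_k(\alpha)$ for some $k\in[k_0,K]$. Then $\E\zeta^3\le CK^{-3/2}$ and $P(D_\alpha)\le(\log m)^{1-\alpha/2+o(1)}$.
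\end{lemm}
\begin{proof}
Fix $q>1$ with $3q^3<c$. Divide the integers in $[k_0,K]$ according to the intervals $(Kq^{-i-1},Kq^{-i}]$, $i\ge0$. There are $O(\log m)$ nonempty parts. Let $n_i$ be the smallest element of part $i$. For small $d$ we have $d-\log(1+d)\ge d^2/(2q)$.

By \eqref{eq:doob}, each part contributes at most $2e^{-\alpha G/(2q^2)}$ to $P(D_\alpha)$. As $q$ can be taken close to $1$, the second claim follows.

On part $i$ we have $b_k^2\ge ci(\log q)q^i/K$. So $\eta_k>b_k$ holds somewhere on this part with probability at most $2q^{-ci/(2q^2)}$. On the same part $\eta_k-b_k\le\eta^*_{n_i}$. H\"older's inequality and \eqref{eq:doob} yield
\[
\E\zeta^3\le C\sum_in_i^{-3/2}q^{-ci/(2q^3)}\le CK^{-3/2}\sum_{i\ge0}q^{\,i(3-c/q^3)/2}\le CK^{-3/2}.\qedhere
\]
\end{proof}

After lot $K$ all our policies wait for the estimated beginning of the window, that is, for
\[
\nu=\min\{k>K:\ L-T_k\le L\hat\theta_k\}.
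\]
We speak of a \emph{two-phase policy} if there is a stopping time $\sigma$ with the following properties:
\begin{itemize}
\item all cars not parked before lot $\sigma$ take the lots $\sigma,\sigma+1,\dots$;
\item either $\sigma=\nu$, or $k_0\le\sigma\le K$ and $\hat\theta_\sigma\ge1+b_\sigma$;
\item no lot $k$ with $K<k<\sigma$ is taken.
\end{itemize}
The next two lemmas control the start of the last block.

\begin{lemm}\label{lem:sparse}
For $\theta\ge1$ let $U(\theta)=\E_\theta\sum_{K<k<\nu}(L(\theta-1)+T_k)$. Then $U(\theta)\le CK^2$ and $\int_1^\infty U(\theta)\,d\theta\le Cm$.
\end{lemm}
\begin{proof}
If $K<k<\nu$, then $\hat\theta_k(L+k)<L$. This implies $T_k<k$ and $L(\theta-1)+k<L\xi_k$. The $k$-th term is therefore at most $L\xi_k\one_{\{\xi_k>k/L\}}\one_{\{\theta-1<\xi_k\}}$. By \eqref{eq:xi},
\[
U(\theta)\le\sum_{k>K}L\Big(\frac Lk\Big)^3\E\xi_k^4\le C\frac{L^4}{K^4},\qquad
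\int_1^\infty U(\theta)\,d\theta\le\sum_{k>K}L\Big(\frac Lk\Big)^2\E\xi_k^4\le C\frac{L^3}{K^3}.\qedhere
\]
\end{proof}

For $\theta<1$ the expected number of lots before the window is $\Delta=L(1-\theta)/\theta$. We put $\Xi=\Delta-\Gamma_\sigma$, so that $L-T_\sigma=\theta(L+\Xi)$.

\begin{lemm}\label{lem:dense}
For two-phase policies we have $\E_\theta\Xi^2\le CK^2$ for all $\theta<1$, and
\[
\int_0^1\E_\theta[\Xi^2]\,g(\theta)\,d\theta\le(1+o(1))\frac{g(1)}6m\log m.
\]
\end{lemm}
\begin{proof}
Write $u=1-\theta$ and note that $\Delta\ge Lu$.

\emph{Step 1: the event $\{\sigma\le K\}$.} Here $1+\Delta/L=1/\theta\le(1+\eta_\sigma)/(1+b_\sigma)$, and so $u\le\Delta/L\le\zeta$. Hence $\Xi^2\le(L^2\zeta^2+\Gamma_K^2)\one_{\{u\le\zeta\}}$. By Lemma~\ref{lem:cross} the mean of the right-hand side is at most $CK^2$. Its integral over $u$ has mean at most $L^2\E\zeta^3+\|\Gamma_K\|_3^2\|\zeta\|_3\le Cm$. It remains to prove the two bounds for $\Delta-\Gamma_\nu$.

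\emph{Step 2: a pathwise bound.} The condition in the definition of $\nu$ has the equivalent forms
\begin{equation}\label{eq:forms}
\theta(1+\eta_k)\Big(1+\frac kL\Big)\ge1,\qquad\Gamma_k+L\eta_k\ge\Delta,\qquad\Gamma_k\ge t_k:=\Delta+L\frac{k-\Delta}{L+k}.
\end{equation}
The second form gives $\Delta-\Gamma_\nu\le L\eta_\nu$. By the third form and the lack of memory, $\Gamma_\nu=\max\{\Gamma_{\nu-1},t_\nu\}+X$ with $X$ standard exponential under $P_\theta$. The sequence $(t_k)$ increases, and it satisfies $(t_k-\Delta)^+\le(t_{k-1}-\Delta)^++1$ and $(t_K-\Delta)^+\le(K-\Delta)^+$. If $\nu>K+1$, then \eqref{eq:forms} fails at $\nu-1$. This gives $\Gamma_{\nu-1}<t_{\nu-1}$ and, by the first form, $t_{\nu-1}-\Delta<-L\eta_{\nu-1}$. With $H=\max\{|\eta_{\nu-1}|,|\eta_\nu|\}\le\eta_K^*$ we obtain in all cases
\[
|\Delta-\Gamma_\nu|\le LH+Y,\qquad Y=(\max\{\Gamma_K,K\}-Lu)^++1+X.
\]
The first claim now follows from \eqref{eq:doob}. Moreover $\int_0^1\E_{1-u}Y^2du\le C(1+K^3/L)\le Cm$. By Minkowski's inequality it suffices to show that
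\begin{equation}\label{eq:H}
\int_0^1\E_{1-u}[H^2]\,g(1-u)\,du\le(1+o(1))\frac{g(1)\log m}{3L}.
\end{equation}

\emph{Step 3: localization of $\nu$.} Fix $\eps\in(0,1/10)$. The cases $u\le2K/L$ and $\eta_K^*>\eps u$ contribute to \eqref{eq:H} at most
\[
C\Big(\frac KL\E(\eta_K^*)^2+\frac1\eps\E(\eta_K^*)^3\Big)=O(1/L).
\]
Let $u>2K/L$ and consider the event $F=\{\eta_K^*\le\eps u\}$. On $F$, taking logarithms in the first form of \eqref{eq:forms} shows that $\nu\ge(1-\eps)Lu$. Hence $\nu-1\ge n_1:=\lceil(1-2\eps)Lu\rceil$ and $\E_{1-u}[H^2\one_F]\le C/(Lu)$. So the range $u>\eps$ also contributes $O(1/L)$.

For $u\le\eps$ we have $(1-u)(1-\eps u)(1+(1+3\eps)u)\ge1$, and therefore $\nu\le n_2:=\lfloor(1+4\eps)Lu\rfloor$ on $F$. Doob's inequality gives
\[
\|H\one_F\|_2\le\|\eta_{n_2}\|_2+2\|\eta_{n_1}-\eta_{n_2}\|_2=\frac1{\sqrt{n_2}}+2\sqrt{\frac1{n_1}-\frac1{n_2}}\le\frac{1+5\sqrt\eps}{\sqrt{Lu}}.
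\]
Since $\int_{2K/L}^\eps du/u\sim\frac13\log m$ and $\eps$ is arbitrary, \eqref{eq:H} follows.
\end{proof}

The rest of the regret comes from wrong decisions at the lots $k\le K$. We define
\[
F_k^-=\{\theta<1,\ k\in A,\ k<\sigma\},\qquad F_k^+=\{\theta\ge1,\ k\notin A\},
\]
\[
\Sigma=L\sum_{k\le K}\E\big[(1-\theta)\one_{F_k^-}+2(\theta-1)\one_{F_k^+}\big],\qquad
J=\sum_{k\le K}\E\big[k\one_{F_k^-}+T_k\one_{F_k^+}\big].
\]

\begin{lemm}\label{lem:reduce}
For every $\eps>0$, two-phase policies satisfy for large $m$
\[
\bar R\le\Sigma+(1+\eps)\frac{g(1)}6m\log m+C(J+m).
\]
\end{lemm}
\begin{proof}
By Lemmas~\ref{lem:wald}(a) and~\ref{lem:sparse}, the range $\theta\ge1$ contributes at most its share of $\Sigma$ plus $2J+Cm$.

Let $\theta<1$, and let $Q\le K$ be the number of lots taken before $\sigma$. These lots cost at most $LQ+K(\Gamma_K-2L)^+$, and the last term has mean at most $K^{3/2}\le m$. For the other cars we condition on $\cG_\sigma$ and use Lemma~\ref{lem:wald}(b) with $j=m-Q$ and $d=\theta(L+\Xi)\le L$. After subtracting $w(\theta)=L^2\theta$ we get
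\[
R(\theta)\le L(1-\theta)\E_\theta Q+\theta\,\E_\theta\big[Q^2/4+(\Xi+Q/2)^2\big]+2m.
\]
The first term integrates to the remaining share of $\Sigma$. The bracket is at most $(1+\eps/2)\Xi^2+CQ^2$, and $Q^2\le2\sum_kk\one_{F_k^-}$. Now apply Lemma~\ref{lem:dense}.
\end{proof}

To estimate $\Sigma$ and $J$ we use the events
\[
B_k^-(d)=\{\theta<1,\ \hat\theta_k\ge1-d\},\qquad B_k^+(d)=\{\theta\ge1,\ \hat\theta_k\le1+d\},\qquad d\in[0,1].
\]

\begin{lemm}\label{lem:band}
Let $k\ge9$. On $B_k^\pm(d)$ we have $|\theta-1|\le d+2|\xi_k|$, and $P(B_k^\pm(d))\le C(d+k^{-1/2})$. For every $\eps>0$, all sufficiently small $d$ and every event $D$ determined by $(\Gamma_i)$,
\[
\E\big[|\theta-1|\one_{B_k^\pm(d)\cap D}\big]\le(1+\eps)\frac{g(1)}2d^2P(D)+\frac Ck.
\]
\end{lemm}
\begin{proof}
The first two claims follow from $\theta=\hat\theta_k(1+\xi_k)$, the boundedness of $g$ and \eqref{eq:xi}. Let $\Psi(y)=\int_0^yu\,g(1\pm u)\,du$, where $g=0$ on $(-\infty,0]$. Since $\theta$ is independent of $(\Gamma_i)$, the last expectation is at most $\E[\Psi(d+2|\xi_k|)\one_D]$. For $\delta>0$,
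\[
\Psi(d+2|\xi_k|)\le\Psi\big((1+\delta)d\big)+\Psi\big(2(1+1/\delta)|\xi_k|\big).
\]
Finally $\Psi(y)\le Cy^2$ for all $y$, and $\Psi(y)\sim g(1)y^2/2$ as $y\to0$.
\end{proof}

\begin{prop}\label{prop:upper}
The upper bounds in Theorem~\ref{thm:main} hold.
\end{prop}
\begin{proof}
By \eqref{eq:oracle} it suffices to bound $\bar R$. For finite $r$ we compose policies from three kinds of stages:
\begin{center}
\begin{tabular}{ll}
$\mathsf{Take}(\alpha)$: & take lots until $\hat\theta_k\le1-a_k(\alpha)$;\\
$\mathsf{Skip}(\alpha)$: & skip lots until $\hat\theta_k\ge1+a_k(\alpha)$;\\
$\mathsf{Wait}$: & skip lots until $\hat\theta_k\ge1+b_k$, and then set $\sigma=k$.
\end{tabular}
\end{center}
The conditions are checked only for $k\in[k_0,K]$, and a lot that ends a stage belongs to what follows. If the last block has not started by lot $K$, the group abandons its current stage, skips the lots $K<k<\nu$ and sets $\sigma=\nu$.

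This yields two-phase policies, with at most one block more than there are $\mathsf{Take}$ stages. The lots $k<k_0$ contribute $O(mk_0)=o(mG\log m)$ to $\Sigma$ and $O(k_0^2)$ to $J$. For $k\ge k_0$, each $F_k^\pm$ is contained in a union of events $B_k^\pm(d)$ as listed below, and $T_k\le2k$ on $B_k^+(d)$. Hence $J=O(m\sqrt G)$ by Lemma~\ref{lem:band} and \eqref{eq:sums}. The terms $C/k$ from Lemma~\ref{lem:band} add $O(m\log m)$ to $\Sigma$. So by Lemma~\ref{lem:reduce}, up to $o(mG\log m)$, only the terms $d^2P(D)$ matter.

\emph{One block.} Use $\mathsf{Wait}$ alone. Then $F_k^-=\emptyset$ and $F_k^+\subset B_k^+(b_k)$. By \eqref{eq:sums},
\[
\bar R\le(1+o(1))\,\frac c9\,g(1)\,m\log^2m.
\]
Let $c\downarrow3$.

\emph{Two blocks.} Use $\mathsf{Take}(\alpha)$ followed by $\mathsf{Wait}$, with $\alpha>4$. If $\theta\ge1$, then the condition ending $\mathsf{Take}(\alpha)$ can be met only on $D_\alpha$. Hence
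\[
F_k^-\subset B_k^-(a_k(\alpha)),\qquad F_k^+\subset B_k^+(b_k)\cap D_\alpha.
\]
By Lemma~\ref{lem:cross}, $P(D_\alpha)=o(1/\log m)$, so the events $F_k^+$ are negligible. We obtain
\begin{equation}\label{eq:lil}
\bar R\le(1+o(1))\,\frac\alpha6\,g(1)\,mG\log m.
\end{equation}
Let $\alpha\downarrow4$.

\emph{Three blocks.} Use $\mathsf{Take}(\alpha)$, $\mathsf{Skip}(\alpha)$, $\mathsf{Take}(5)$, $\mathsf{Wait}$, with $\alpha>2$. If $\theta<1$, then the condition ending $\mathsf{Skip}(\alpha)$ can be met only on $D_\alpha$. Hence
\[
F_k^-\subset B_k^-(a_k(\alpha))\cup\big(B_k^-(a_k(5))\cap D_\alpha\big),\qquad
F_k^+\subset\big(B_k^+(a_k(\alpha))\cap D_\alpha\big)\cup\big(B_k^+(b_k)\cap D_5\big).
\]
Since $P(D_\alpha)\to0$ and $P(D_5)=o(1/\log m)$, only the first of these four events matters. So \eqref{eq:lil} holds again. Let $\alpha\downarrow2$. The bound carries over to all $r\ge3$.

\emph{No restriction.} Fix $z\in[0,1)$. Take lot $k\le K$ if and only if $\hat\theta_k\ge1-z/\sqrt k$, and let $\sigma=\nu$. Lot $k\le K$ is then skipped if and only if
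\[
\sqrt k(\theta-1)<Y_k:=(\sqrt k-z)\xi_k-z.
\]
The variables $Y_k$, $k\ge9$, are bounded in $L^4$ and converge in law to $Z-z$. Hence $P(F_k^\pm)\le Ck^{-1/2}$. As $T_k\le k$ on $F_k^+$, we get $J=O(m)$. The lots $k\le8$ contribute $O(m)$ to $\Sigma$. With the substitution $\theta=1\pm x/\sqrt k$, the $k$-th term of $\Sigma$ becomes $L/k$ times
\[
\E\bigg[\int_0^{Y_k^-}x\,g\Big(1-\frac x{\sqrt k}\Big)dx+\int_0^{Y_k^+}2x\,g\Big(1+\frac x{\sqrt k}\Big)dx\bigg].
\]
As $k\to\infty$ this converges to $g(1)\gamma(z)$, where
\[
\gamma(z)=\tfrac12\E\big((Z-z)^-\big)^2+\E\big((Z-z)^+\big)^2.
\]
Thus $\Sigma\sim\frac13\gamma(z)g(1)m\log m$, and Lemma~\ref{lem:reduce} gives
\[
\bar R\le(1+o(1))\,\frac{1+2\gamma(z)}6\,g(1)\,m\log m.
\]
Gaussian integration by parts shows that $\E((Z-z)^+)^2=1-\Phi(z)-z\E(Z-z)^+$. Therefore $2\gamma(z_*)=(1+z_*^2)+(1-\Phi(z_*)-z_*^2)$, that is, $(1+2\gamma(z_*))/6=\kappa$.
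\end{proof}

\section{Verification of optimality}\label{sec:lower}

Throughout this section we consider an arbitrary sequence of policies, one for each $m$. To show that a limit is uniform in a parameter, we let the parameter depend on $m$ in an arbitrary way.

We begin with a bounded number of blocks. The Kullback--Leibler divergence of $P_\theta$ from $P_{\theta'}$ on $\cG_n$ is $n(\delta-\log(1+\delta))$, where $\delta=\theta/\theta'-1$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
|P_{1\pm u}(F)-P_1(F)|\le Cu\sqrt n,\qquad F\in\cG_n,\quad 0\le u\le\tfrac12.
\end{equation}
For rare events we need a second comparison.

\begin{lemm}\label{lem:change}
Fix $\eps\in(0,1)$. Let $\theta,\theta',n,h$ and $F\in\cG_n$ depend on $m$ in such a way that $\delta=\theta/\theta'-1\to0$, $h\to\infty$,
\[
n\delta^2/2\le(1-\eps)h\qquad\text{and}\qquad P_{\theta'}(F)\le e^{-(1-o(1))h}.
\]
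Then $P_\theta(F)\le e^{-\eps^3h/2}$ for large $m$.
\end{lemm}
\begin{proof}
On $\cG_n$ the likelihood ratio $dP_\theta/dP_{\theta'}$ is $W=(1+\delta)^{-n}e^{\delta T_n/\theta}$. Hence
\[
\log\E_\theta W^\eps=-n\big(\eps\log(1+\delta)+\log(1-\eps\delta)\big)=(1+o(1))\,\eps(1+\eps)\,n\delta^2/2.
\]
By H\"older's inequality, $P_\theta(F)^{1+\eps}\le P_{\theta'}(F)^\eps\,\E_\theta W^\eps$. So $(1+\eps)\log P_\theta(F)\le(-\eps^3+o(1))h$.
\end{proof}

The next lemma says that a good policy cannot make an irreversible decision early.

\begin{lemm}\label{lem:commit}
Fix $\eps\in(0,1/20)$ and suppose that $\bar R\le m\log^3m$. Let $\sigma$ be a stopping time, possibly infinite, such that all lots $k$ with $\sigma\le k\le m$ are taken. Then for large $m$ and all $u\in[m^{-1/3+\eps},m^{-\eps}]$,
\[
P_{1+u}\big(\sigma\le n(u)\text{ or }T_{n(u)}>L\big)\le m^{-\eps^4},\qquad\text{where }\ n(u)=\Big\lfloor\frac{2(1-6\eps)\log(mu^3)}{u^2}\Big\rfloor.
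\]
\end{lemm}
\begin{proof}
Let $h=\log(mu^3)\ge3\eps\log m$, $n=n(u)$ and $j=\lfloor\eps Lu/4\rfloor$. Then $n=o(j)$ and $2j\le L$. Since $g$ is bounded away from zero near $1$, there is $\theta'\in[1-2\eps u,1-\eps u]$ with $R(\theta')\le Cu^{-1}m\log^3m$.

On $\{\sigma\le n,\ T_j\le2j\}$ the lots $n,\dots,j$ are taken. Under $\theta'$ each of them has a penalty of at least $2j$, by \eqref{eq:early}. Using \eqref{eq:doob} for the event $\{T_j>2j\}$, we get
\[
P_{\theta'}(\sigma\le n)\le\frac{R(\theta')}{j^2}+2e^{-j/4}\le\frac{C\log^3m}{mu^3}=e^{-(1-o(1))h}.
\]
For $\theta=1+u$ we have $\delta\le(1+2\eps+o(1))u$, and $(1-6\eps)(1+2\eps)^2<1-\eps$. Lemma~\ref{lem:change} gives $P_{1+u}(\sigma\le n)\le m^{-3\eps^4/2}$. Finally $P_{1+u}(T_n>L)\le2n/L\le m^{-1/3}$.
\end{proof}

\begin{prop}\label{prop:finite}
The lower bounds in Theorem~\ref{thm:main} hold for $r<\infty$.
\end{prop}
\begin{proof}
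Fix $\eps\in(0,1/20)$. By Proposition~\ref{prop:upper} we may assume that $\bar R\le Cm\log^2m$ if $r=1$, and that $\bar R\le CmG\log m$ if $r\ge2$.

\emph{Step 1: one block.} Apply Lemma~\ref{lem:commit} with $\sigma=\min A$. By \eqref{eq:early}, $R(1+u)\ge(1-o(1))\,2Lu\,n(u)$, uniformly in the range of that lemma. Therefore
\[
\bar R\ge(1-o(1))\,2(1-6\eps)g(1)m\int_{m^{-1/3+\eps}}^{m^{-\eps}}\frac{\log(mu^3)}u\,du
=(1-o(1))\frac{(1-6\eps)^2}3g(1)m\log^2m.
\]

\emph{Step 2: any fixed number of blocks.} For $u\in\mathcal U=[m^{-1/3+4\eps},m^{-\eps}]$ put
\[
n_0=\Big\lceil\frac1{Gu^2}\Big\rceil,\qquad n_1=\Big\lfloor\frac{2(1-\eps)G}{u^2}\Big\rfloor,\qquad n_2=\Big\lfloor\frac{4(1-\eps)G}{u^2}\Big\rfloor.
\]
Then $n_0u^2\to0$, $n_0=o(n_1)$ and $n_2=o(Lu)$. We equip $\mathcal U$ with the measure $du/u$, which has total mass $(\frac13-5\eps)\log m$. For each $k$, the set of $u$ with $n_0<k\le n_2$ has measure at most $\log(2G)$.

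Say that the policy \emph{switches} at $k$ if exactly one of $k-1$ and $k$ belongs to $A$. There are at most $2r$ switches. Let $F_u\in\cG_{n_1}$ be the event that there is one in $(n_0,n_1]$. Then
\[
\int_{\mathcal U}P_1(F_u)\frac{du}u\le2r\log(2G).
\]
By Markov's inequality, $P_1(F_u)\le G/\log m=e^{-(1-o(1))G}$ for all $u$ outside a set of measure $o(\log m)$. For these $u$, Lemma~\ref{lem:change} with $\theta'=1$ and $h=G$ gives $P_{1\pm u}(F_u)\to0$ uniformly.

Off $F_u$, the lots $n_0,\dots,n_1$ are either all taken or all not taken. Let $\pi(u)=P_1(n_0\in A)$. By \eqref{eq:pinsker}, $P_{1\pm u}(n_0\in A)=\pi(u)+o(1)$. Also $P_{1\pm u}(T_{n_2}>2n_2)\to0$. So \eqref{eq:early} yields
\begin{equation}\label{eq:pair}
R(1-u)\ge\big(\pi(u)-o(1)\big)Lu\,n_1,\qquad R(1+u)\ge\big(1-\pi(u)-o(1)\big)2Lu\,n_1.
\end{equation}
The sum is at least $(1-\eps-o(1))mG/u$. Integration gives
\begin{equation}\label{eq:third}
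\bar R\ge(1-\eps-o(1))\big(\tfrac13-5\eps\big)g(1)\,mG\log m.
\end{equation}

\emph{Step 3: two blocks.} Let $\chi$ be the first lot after the first block. Let $\sigma$ be the first taken lot after $\chi$, or $\infty$ if there is none. The second block contains all remaining cars, so Lemma~\ref{lem:commit} applies to $\sigma$.

We first show that the first block rarely ends early under $P_1$. Put $n^*=\lfloor m^{2/3-6\eps}\rfloor$ and let $u\in[m^{-1/3+\eps},m^{-1/3+2\eps}]$. Then $u\sqrt{n^*}\le m^{-\eps}$ and $n(u)\ge\eps u^{-2}\log m\ge2n^*$. On $\{\chi\le n^*,\ \sigma>n(u)\}$ at least half of the first $n(u)$ lots are not taken. By \eqref{eq:early}, \eqref{eq:pinsker} and Lemma~\ref{lem:commit},
\[
R(1+u)\ge\big(P_1(\chi\le n^*)-Cm^{-\eps^4}\big)^+\,\frac{\eps L\log m}u.
\]
We integrate over this range of $u$ and use $\bar R\le CmG\log m$. The result is
\[
P_1(\chi\le n^*)\le CG/\log m.
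\]

Now let $u\in\mathcal U$ and $F'_u=\{n_0<\chi\le n_2\}$. Since $n_2\le n^*$,
\[
\int_{\mathcal U}P_1(F'_u)\frac{du}u\le\frac{CG\log(2G)}{\log m}.
\]
Hence $P_1(F'_u)\le(G/\log m)^2$ outside a set of measure $o(\log m)$. For these $u$, Lemma~\ref{lem:change} with $h=2G$ gives $P_{1-u}(F'_u)\to0$. On $\{n_0\in A\}\setminus F'_u$ all lots $n_0,\dots,n_2$ are taken, whichever of the two blocks contains $n_0$. So the first inequality in \eqref{eq:pair} holds with $n_2\sim2n_1$ in place of $n_1$. This doubles the right-hand side of \eqref{eq:third}.

In all three steps let $\eps\downarrow0$ and use \eqref{eq:oracle}.
\end{proof}

For unrestricted policies there are two sources of regret of the same order: the test on the first lots, and the estimation of the window. Let $K_1=\lfloor m^{2/3}/\log m\rfloor$.

\begin{lemm}\label{lem:test}
We have $\E\sum_{k\le K_1}M_k\ge(1-o(1))\,\frac13\gamma(z_*)g(1)\,m\log m$.
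\end{lemm}
\begin{proof}
It suffices to show that $\liminf(k/L)\E M_k\ge g(1)\gamma(z_*)$ whenever $\log m\le k\le K_1$. Fix $x_0>0$ and consider $\theta=1+x/\sqrt k$ with $|x|\le x_0$. We have $P_\theta(T_k>2k)\to0$ uniformly, and $k=o(L/\sqrt k)$. So by \eqref{eq:early},
\begin{equation}\label{eq:local}
\frac kL\E M_k\ge g(1)\int_{-x_0}^{x_0}\big(x^-P_\theta(k\in A)+2x^+P_\theta(k\notin A)\big)\,dx-o(1).
\end{equation}
On $\cG_k$ we can write $dP_\theta/dP_1=W_k(x,Z_k)$, where $Z_k=(T_k-k)/\sqrt k$ and $W_k(x,y)\to e^{xy-x^2/2}$ locally uniformly. The integral in \eqref{eq:local} is at least
\[
\E_1\min\Big\{\int_{-x_0}^{x_0}x^-W_k(x,Z_k)\,dx,\ \int_{-x_0}^{x_0}2x^+W_k(x,Z_k)\,dx\Big\}.
\]
We apply the central limit theorem and Fatou's lemma, and then let $x_0\to\infty$. Since $\varphi(y)e^{xy-x^2/2}=\varphi(x-y)$, we get
\[
\liminf\frac kL\E M_k\ge g(1)\int_{\mathbb R}\min\big\{\E(Z+y)^-,\ 2\E(Z+y)^+\big\}\,dy.
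\]
The first function in the minimum decreases, the second increases, and they agree at $y=-z_*$. Integrating the first over $(-z_*,\infty)$ and the second over $(-\infty,-z_*)$ gives $\gamma(z_*)$.
\end{proof}

The next proof reduces estimation to a family of two-point tests, following Ziv and Zakai \cite{ZZ}.

\begin{lemm}\label{lem:estimate}
Fix $\eps\in(0,1/4)$ and let $M'=\eps\sum_{k\le K_1}M_k+\sum_{k>K_1}M_k$. Then
\[
\E M'\ge(1-o(1))\frac{(1-3\eps)^2}{1+2\eps}\,\frac{g(1)}6\,m\log m.
\]
\end{lemm}
\begin{proof}
Let $m^{2/3}\log m\le n\le m/\log m$ and $s=L/\sqrt n$. Then $\sqrt m=o(s)$, $s=o(n)$ and $n=o(L)$. We parametrize $\theta<1$ by the left end $y=L(1-\theta)$ of the window $[y,\bar y]$, write $P^y$ for $P_\theta$, and consider the cell $y\in[n,(1+\eps)n]$.

Put $p=(1+2\eps)n$, and let $Q$ be the number of taken lots with $T_k\le p$. The expected number of lots in $[y,p]$ is $\mu(y)=L(p-y)/(L-y)$, and $\mu'\to-1$ uniformly on the cell. Fix $x>0$ and define the disjoint events
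\[
E_y^\pm=\{\pm(Q-\mu(y))\ge(1-\eps)xs\}.
\]

\emph{Step 1: a wrong value of $Q$ is penalized at both ends of the window.} Let $j=\lfloor(1-2\eps)xs\rfloor$. By Chebyshev's inequality and the law of large numbers, the following hold with $P^y$-probability tending to one, uniformly on the cell.
\begin{itemize}
\item $T_{K_1}\le n/2$.
\item The numbers of lots in $[y,p]$ and in $(p,\bar y]$ are within $\eps xs$ of their means $\mu(y)$ and $m-\mu(y)$.
\item On either side of $y$ and of $\bar y$, the $j$ nearest lots are within distance $xs$ of that point, and their distances to it sum to at least $\frac12(1-3\eps)^2x^2s^2$.
\end{itemize}
Assume these properties. On $E_y^+$, at least $j$ lots in $[0,y)$ are taken and at least $j$ lots in $(p,\bar y]$ are not. On $E_y^-$, at least $j$ lots in $[y,p]$ are not taken and at least $j$ lots in $(\bar y,\infty)$ are.

For each of these lots, $M_k$ is its distance to $\{y,\bar y\}$. Let $d$ be its distance to $y$ if it lies in $[0,p]$, and to $\bar y$ otherwise. The lot contributes at least $\min\{d,xs\}$ to $M'$. Indeed, $p<L$ and $p-y\ge\eps n\ge xs$, and a lot with $k\le K_1$ contributes at least $\eps n/2\ge xs$. Hence $M'\ge(1-3\eps)^2x^2s^2$ on $E_y^+\cup E_y^-$.

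\emph{Step 2: wrong values cannot be avoided.} Let $y$ and $y'=y+2xs$ both lie in the cell. Then $\mu(y)-\mu(y')\ge2(1-\eps)xs$, so one of $E_y^-$ and $E_{y'}^+$ always occurs. Both events depend only on the lots in $[0,p]$. The number of these lots is a sufficient statistic. It is Poisson distributed, and its means under $P^y$ and $P^{y'}$ differ by $2x\sqrt{1+2\eps}+o(1)$ standard deviations. By the Neyman--Pearson lemma and the central limit theorem,
\[
P^y(E_y^-)+P^{y'}(E_{y'}^+)\ge2\Phi\big(-x\sqrt{1+2\eps}\big)-o(1).
\]
We average over $y$ and use $s=o(n)$ and Step 1. This gives
\[
\frac1{\eps n}\int_n^{(1+\eps)n}P^y\big(M'\ge(1-3\eps)^2x^2s^2\big)\,dy\ge2\Phi\big(-x\sqrt{1+2\eps}\big)-o(1).
\]

\emph{Step 3: summation.} Integrate against $2x\,dx$, and use Fatou's lemma and $\int_0^\infty4x\Phi(-x)\,dx=1$. It follows that the mean of $M'$, averaged over the cell, is at least $(1-o(1))s^2(1-3\eps)^2/(1+2\eps)$. On the cell, $y$ has prior density $(g(1)+o(1))/L$. Since $ns^2=L^2$, the cell contributes to $\E M'$ at least
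\[
(1-o(1))\frac{(1-3\eps)^2}{1+2\eps}\,g(1)\,\eps L.
\]
The admissible range of $n$ contains at least $(1-o(1))\log m/(3\eps)$ non-overlapping cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After Propositions~\ref{prop:upper} and~\ref{prop:finite}, only the lower bound for $r=\infty$ remains. By Lemma~\ref{lem:penalty},
\[
\bar R=(1-\eps)\,\E\sum_{k\le K_1}M_k+\E M'.
\]
Apply Lemmas~\ref{lem:test} and~\ref{lem:estimate} and let $\eps\downarrow0$. The resulting constant is $\frac13\gamma(z_*)+\frac16=\kappa$, and \eqref{eq:oracle} completes the proof.
\end{proof}

\begin{rem}
The shift $z_*$ is needed. For the unrestricted policy with parameter $z$ we have $P_\theta(k\in A)\to\Phi(x+z)$ in \eqref{eq:local}, so Lemma~\ref{lem:test} holds for it with $\gamma(z)$. Its regret constant is therefore exactly $(1+2\gamma(z))/6$. The plug-in choice $z=0$ gives $5/12>\kappa$.
\end{rem}

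\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The ratio is unchanged by our choice of units, so it does not depend on $S$. By \eqref{eq:w} and \eqref{eq:oracle}, it suffices to show that $\inf_A\sup_\theta R(\theta)/\theta$ is of order $K^2$. None of the estimates below involves the prior.

For the upper bound use the convoy $\mathsf{Wait}$ with $c=4$. If $\theta<1$, Lemmas~\ref{lem:wald}(b) and~\ref{lem:dense} give
\[
R(\theta)\le\theta\,\E_\theta\big[\Xi^2+2L+2|\Xi|\big]\le C\theta K^2.
\]
If $\theta\ge1$, a skipped lot $k\in[k_0,K]$ satisfies $T_k\le2k$ and $\theta-1\le b_k+2|\xi_k|$. By Lemmas~\ref{lem:wald}(a) and~\ref{lem:sparse}, \eqref{eq:xi} and \eqref{eq:sums},
\[
R(\theta)\le Ck_0L\theta+2\sum_{k=k_0}^K\big(Lb_k+2L\E|\xi_k|+2k\big)+CK^2\le C\theta K^2.
\]

For the lower bound take any policy and $\theta_\pm=1\pm3K/L$. The Kullback--Leibler divergence between $P_{\theta_-}$ and $P_{\theta_+}$ on $\cG_K$ is at most an absolute constant $C_0$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Ts}, $P_{\theta_-}(F)+P_{\theta_+}(F^c)\ge\frac12e^{-C_0}$ for all $F\in\cG_K$. We apply this to $F=\{k\in A\}$ for $k\le K$. The event $\{T_K\le2K\}$ has probability tending to one under both laws. On it, \eqref{eq:early} gives $M_k\ge K$ for a lot taken under $\theta_-$ or not taken under $\theta_+$. Hence $R(\theta_-)+R(\theta_+)\ge(\frac12e^{-C_0}-o(1))K^2$.
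\end{proof}

\section{The One-Step-Look-Ahead rule for a convoy}

The One-Step-Look-Ahead (OSLA) rule starts the convoy at the first lot $k$ at which starting is, in conditional expectation, no worse than starting at lot $k+1$. The two blocks differ only in the lots $k$ and $k+m$. So the criterion is
\begin{equation}\label{eq:osla}
|T_k-L|\le\E\big[\,|T_{k+m}-L|\;\big|\;\cG_k\big].
\end{equation}
In the single-car examples computed in \cite{ABT}, the OSLA thresholds are close to the optimal ones. For a large group the rule is not even optimal to first order.

\begin{prop}
Under \ref{A1}--\ref{A3}, the OSLA convoy $A^{\mathrm{OSLA}}$ satisfies
\[
\liminf_{m\to\infty}\frac{\E[\cost(A^{\mathrm{OSLA}})]}{\inf_{A\in\cA^1_m}\E[\cost(A)]}>1.
\]
\end{prop}
\begin{proof}
If $\E[\theta\mid T_1]\ge1$, then by Jensen's inequality the right-hand side of \eqref{eq:osla} for $k=1$ is at least $T_1+m-L\ge|T_1-L|$. In this case the convoy starts at the first lot. The sign of $\E[\theta\mid T_1=t]-1$ is that of
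\[
\int_0^\infty\Big(1-\frac1\theta\Big)e^{t(1-1/\theta)}g(\theta)\,d\theta.
\]
The integral over $(0,1)$ is at least $-1/t$, and the integral over $(1,\infty)$ tends to infinity with $t$. So there is $t_0$, independent of $m$, such that the convoy starts at the first lot whenever $T_1\ge t_0$.

Choose $\delta>0$ such that $F=\{T_1\ge t_0,\ \theta\le1-\delta\}$ has positive probability, and let $j=\lfloor\delta L/4\rfloor$. On $F\cap\{\Gamma_j\le2j\}$ each of the first $j$ lots has a penalty of at least $2j$, by \eqref{eq:early}. Hence $\bar R\ge2j^2(P(F)-o(1))$, which is of order $m^2$. By Theorem~\ref{thm:main}, the optimal convoy has expected costs $\E w(\theta)+o(m^2)$, and $\E w(\theta)$ is a constant multiple of $m^2$.
\end{proof}

Thus a single long gap can make the OSLA rule commit the whole group. The boundary $b_k$ of Section~\ref{sec:upper} prevents this, and reduces the regret from the order $m^2$ to the order $m\log^2m$.

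\end{document}
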